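\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\title[Universality of the red-and-black game]{The subfair two-person red-and-black game is universal for Shapley's stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}

\begin{document}

\begin{abstract}
In the two-person red-and-black game the players repeatedly stake integer amounts $a$ and $b$, and the first player wins a round with probability $f(a/(a+b))$. Various functional inequalities are known to make bold or timid play optimal. We show that without them the game is universal. For every finite zero-sum stochastic game with positive stopping probabilities we construct a total fortune $M$ and an increasing, subfair polynomial $f$, arbitrarily close to the identity in any prescribed $C^N$ norm, such that the red-and-black game reproduces the values of the given game exactly, up to affine maps, and also encodes its optimal stationary strategies. Rational data give a rational polynomial. If the number of actions and the required closeness are fixed, then $M$ is polynomial in the number of states and the reciprocal of the stopping probability. Consequently, every real number field is generated by a winning probability in such a game, and exact comparison of the winning probability with a rational number is PosSLP-hard.
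\end{abstract}

\maketitle

\section{Introduction}

L.E. Dubins and L.J. Savage \cite{DS} proved that a gambler facing a subfair red-and-black table should play boldly. A second player was brought in by P. Secchi \cite{S}, and L. Pontiggia \cite{P} let the chance of winning a round depend on the stakes. Her model was developed by M.-R. Chen and S.-R. Hsiau \cite{CH1,CH2}, M.-R. Chen \cite{C} and W. Fechner \cite{F}. For more than two players see W. Fechner and M. S\l{}omian \cite{FS}.

\medskip

The rules are simple. Two players share $M$ chips. In each round they simultaneously stake $a$ and $b$ of their chips. With probability $P(a,b)$ player I takes the stake of player II, and otherwise he loses his own. Each player wants to collect all the chips. Chen and Hsiau considered $P(a,b)=f(a/(a+b))$ and showed that, for convex and supermultiplicative $f$, bold play by player I and timid play by player II form a Nash equilibrium. Fechner admitted an arbitrary function of two variables and obtained the same equilibrium from two other inequalities. Conditions for the bold-bold and timid-timid profiles are given in \cite{C}.

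These are sufficient conditions, and behind them lies a general question. What does the solution look like if we keep only the natural assumptions of \cite{F}, namely that a larger stake improves one's chances and that the game is subfair? The game has a one-dimensional state space and uses the same odds at every fortune. One may therefore hope for a structure theorem in the spirit of Dubins and Savage.

We show that the solution is as complicated as that of an arbitrary finite zero-sum stochastic game in the sense of L.S. Shapley \cite{Sh}, that is, one with positive stopping probabilities. Every such game is simulated exactly by a red-and-black game, which is built by rational operations on the data and without solving the given game. This happens already in the model of Chen and Hsiau, with an increasing and subfair polynomial $f$. Moreover, $f$ can be taken as close as we wish, with any given number of derivatives, to the fair law $f(\theta)=\theta$, under which all strategies are optimal. For a bounded number of actions and a fixed degree of closeness, the number of chips is polynomial in the number of states and the reciprocal of the stopping probability.

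\medskip

The phenomena which we transfer in this way are familiar for general stochastic games. See K.A. Hansen et al. \cite{H} for values of high algebraic degree, A. Asadi and K. Chatterjee \cite{AC} for the realization of all real algebraic numbers, and K. Etessami and M. Yannakakis \cite{EY} for the hardness of exact comparison. In those constructions each state can be designed separately, whereas here a single function has to serve all fortunes. States were encoded in a counter, for a deterministic game on the integers, by A. Arul and J. Reichert \cite{AR}. We also borrow the idea of enforcing a mixed strategy by side bets, which is common in reductions between games, see e.g. \cite{DGP}.

\medskip

Section 2 contains the model, the main theorem and the construction. There the proof is reduced to two systems of inequalities, which are treated in Section 3. Section 4 gives examples and consequences.

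\medskip

We write $\N$ for the positive integers, $[m]=\{1,\dots,m\}$ and $t^+=\max\{t,0\}$. The value of a matrix game $G$, in which the row player maximizes, is $\val G$. The symbols $\|u\|$ and $|u|$ denote the maximum norm and the Euclidean norm of a vector. To \emph{normalize} a nonzero nonnegative vector is to divide it by the sum of its coordinates.

\section{The game}

Fix an integer $M\geq2$. If player I has the fortune $z\in\{1,\dots,M-1\}$, then he bets $a\in[z]$ and player II bets $b\in[M-z]$. Both may randomize. The next fortune of player I is $z+b$ with probability $P(a,b)$ and $z-a$ otherwise. The game stops at $0$ and at $M$. A bet is \emph{bold} if it is the whole fortune of the player, and \emph{timid} if it equals $1$. We take
\begin{equation}\label{fP}
P(a,b)=f\Bigl(\frac a{a+b}\Bigr),
\end{equation}
where $0<f<1$ on $(0,1)$. Since $M$ successive losses end the game, it stops almost surely under all strategies. Hence the game is constant-sum, and its Nash equilibria are the pairs of optimal strategies. Let $V(z)$ be the probability that player I wins under optimal play.

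For $U\colon\{0,\dots,M\}\to\R$ with $U(0)=0$ and $U(M)=1$ define the matrices
$$G_z^U(a,b)=P(a,b)U(z+b)+[1-P(a,b)]U(z-a)-U(z).$$
We will use the following standard criterion.

\begin{prop}\label{ver}
If $\val G_z^U=0$ for $0<z<M$, then $U=V$. In this case a stationary strategy is optimal from every fortune if and only if it uses an optimal strategy of $G_z^U$ at every $z$.
\end{prop}
\begin{proof}
If player I uses such a strategy, then $U$ evaluated along the play is a bounded submartingale, so he wins with probability at least $U(z)$. The same argument applies to player II. If a mixed bet is not optimal in $G_z^U$, then the opponent gains by a best reply at $z$ followed by optimal play.
\end{proof}

Accordingly, the optimal strategies of $G_z^V$ will be called \emph{optimal mixed bets} at $z$.

\medskip

Next we describe the games to be simulated. A \emph{Shapley game of type $(n,m,\lambda)$}, where $0<\lambda<1$, is a family of $m\times m$ matrices
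$$\Gamma_s(u)_{ij}=r_s(i,j)+\sum_{k=1}^n\gamma_s(k\mid i,j)\,u_k,\qquad s\in[n],\ u\in\R^n,$$
such that
\begin{equation}\label{norm}
|r_s(i,j)|+\sum_{k=1}^n|\gamma_s(k\mid i,j)|\leq1-\lambda .
\end{equation}
By the contraction principle the system $v_s=\val\Gamma_s(v)$, $s\in[n]$, has a unique solution $v$, and $\|v\|\le1$. We call $v$ the \emph{value vector}.

A finite zero-sum stochastic game with stopping probabilities at least $2\lambda$ takes this form after the rewards are rescaled and, if necessary, some actions are duplicated. By \cite{Sh} its values are then the $v_s$, and its optimal stationary strategies consist of optimal strategies of the matrices $\Gamma_s(v)$. Discounted games are a special case. We admit negative coefficients $\gamma_s$ because they are convenient in Section 4.

\begin{thm}\label{main}
Let $n,m,N\in\N$ and let $\lambda,\varepsilon\in(0,1)$ be rational. There exist $M\in\N$, fortunes $x_1,\dots,x_n$ and positive rationals $c_1,\dots,c_n,\delta$ with the following property. For every Shapley game of type $(n,m,\lambda)$ with data in a field $\F\subseteq\R$ there is a polynomial $f$ with coefficients in $\F$ such that, in the red-and-black game with total fortune $M$ and law \eqref{fP}, the following hold.
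\begin{enumerate}
\item[(a)] $f(0)=0$, $f(1)=1$, $f'>0$ on $[0,1]$, $f(\theta)<\theta$ for $0<\theta<1$, and $\|f-\mathrm{id}\|_{C^N[0,1]}<\varepsilon$.
\item[(b)] $V(x_s)=c_s(1+\delta v_s)$ for every $s\in[n]$.
\item[(c)] For every $s\in[n]$ there are nonzero nonnegative vectors $\pi^1,\dots,\pi^m$ with disjoint supports such that the optimal mixed bets of player I at $x_s$ are exactly the normalizations of $\sum_ip_i\pi^i$, where $p$ is an optimal row strategy of $\Gamma_s(v)$.
\item[(d)] For every $s\in[n]$ there is a linear map which, followed by normalization, sends the set of optimal mixed bets of player II at $x_s$ onto the set of optimal column strategies of $\Gamma_s(v)$.
\end{enumerate}
Moreover, $M\leq(2n/(\lambda\varepsilon))^{C}$, where $C$ depends only on $m$ and $N$. If $\F=\Q$ and $m,N$ are fixed, then $x_s$, $c_s$, $\delta$ and the table of all $P(a,b)$ with $a+b\leq M$ can be computed in time polynomial in $M$ and the length of the input.
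\end{thm}

Here is the idea. At the fortune $x_s$ both players make small bets. A win leads to a fortune from which the game is sent back to $x_s$. A loss leads to a fortune from which it is sent to some $x_k$, and this imitates a transition from $s$ to $k$. Player II influences the transition through the order of magnitude of his bet. The fine structure of his bet acts as a side bet, which forces player I to randomize in prescribed proportions. We now carry this out.

\medskip

\emph{Making all transitions positive.} Put $K=\{0,\pm1,\dots,\pm(n+1)\}$, $v_0=0$, $v_{n+1}=1$ and $v_{-k}=-v_k$. An index $s$ with $1\le|s|\le n$ is called \emph{active}. For $s\in[n]$ let $\Gamma^*_s=\Gamma_s(v)$ and $\Gamma^*_{-s}=-\Gamma_s(v)^{\mathsf T}$, so that $\val\Gamma_s^*=v_s$ for all active $s$. With $\mu=\lambda/(2n+3)$ we can write
\begin{equation}\label{pos}
(\Gamma^*_s)_{ij}=\sum_{k\in K}\gamma_{sijk}v_k,\qquad\gamma_{sijk}\geq\mu,\qquad\sum_{k\in K}\gamma_{sijk}=1 .
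\end{equation}
Indeed, regard the reward as the coefficient of $v_{n+1}$ and replace each term $\gamma v_k$ with $\gamma<0$ by $|\gamma|v_{-k}$. Then add $\mu$ to the coefficient of every $v_k$ with $k\neq0$, and give the remaining mass to $k=0$. By \eqref{norm} this mass is at least $\mu$. The numbers $\gamma_{sijk}$ are obtained without knowing $v$.

\medskip

\emph{Parameters.} Let $T=20N+111$ and $\Lambda=\lceil C_0/\mu\rceil$, where the large constant $C_0$ depends only on $T$ and is fixed in Section 3. The main parameter is a large integer $R$. We write $A\lesssim B$ if $|A|\leq(2n/(\lambda\varepsilon))^CB$ for some $C$ depending only on $m$ and $N$; in particular the factor does not depend on $R$. Thus $\Lambda^{2m}\lesssim1$. We take $R=\lceil2n/(\lambda\varepsilon)\rceil^{C_1}$ with an integer $C_1=C_1(m,N)$ so large that the finitely many implied factors below are negligible in comparison with $R$.

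Put $W=R^4$ and choose a prime $M\in[R^9,2R^9]$. By the prime number theorem and the pigeonhole principle there is an integer $X\in[0.6M,0.65M]$ such that $(X,X+R)$ contains at least a constant times $R/\log R$ primes. Choose $2n+3$ of them and denote them by $x_k$, $k\in K$. We call them \emph{centres}.

\medskip

\emph{Nodes.} For every active $s$ we introduce two sets of \emph{nodes}.
\begin{itemize}
\item The set $L_s$ of \emph{lower nodes} is indexed by $(i,k,j,t)\in[m]\times K\times[m]\times[2T]$. The index $k=k(l)$ is the \emph{label} of the node $l$.
\item The set $H_s$ of \emph{upper nodes} is indexed by $(j,t,l,\pm)\in[m]\times[2]\times L_s\times\{+,-\}$.
\end{itemize}
In both cases the \emph{level} of the node is $\ell=t\Lambda^{2j}$. Number all nodes consecutively by $\iota=1,2,\dots$, so that $\iota\lesssim1$. Identify a lower node with the fortune $X-\ell(R^3+2R\iota)$ and an upper node with the fortune $X+\ell(R^3+2R\iota)$. All nodes and centres lie within $W/2$ of $X$.

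The distance between a node and a centre is called a \emph{span}. Spans lie in $(R^3,W)$, and they have the following property:
\begin{equation}\label{span}
\begin{gathered}
\text{different node--centre pairs have different spans, and}\\
\text{no span divides a product of two spans both different from it.}
\end{gathered}
\end{equation}
To see this, write a span as $a=\ell(R^3+\varrho)$ with $\varrho=2R\iota\pm(x_k-X)/\ell$. Different pairs give different $\varrho$. So for the spans $a,a'$ of different pairs $\ell'a-\ell a'=\ell\ell'(\varrho-\varrho')$ is a nonzero integer, whence $\gcd(a,a')\lesssim R$. Since $a>R^3$, both claims follow.

\medskip

\emph{Prescribed bets.} We want the players to use only the following sets of bets:
$$
\begin{array}{l|l|l}
\text{fortune }z&A_z\ \text{(player I)}&B_z\ \text{(player II)}\\ \hline
x_s,\ s\text{ active}&\{x_s-l: l\in L_s\}&\{h-x_s:h\in H_s\}\\
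l\in L_s&\{l\}&\{x_{k(l)}-l\}\\
h\in H_s&\{h-x_s\}&\{M-h\}\\
\text{any other}&\{z\}&\{M-z\}
\end{array}
$$
Every prescribed bet is either bold or a span. A \emph{triple} $(z,a,b)$ consists of a fortune and two bets available at it. Its \emph{ratio} is $a/b$. It is an \emph{I-triple} if $a\in A_z$, a \emph{II-triple} if $b\in B_z$, and it is \emph{played} if it is both.

All triples with the same ratio share one value of $f$. The next function shows that this value can deter the deviations of both players at once. Put $\Theta(0)=M^3$, $\Theta(M)=M-X$ and, for $0<z<M$,
$$
\Theta(z)=2(z-X-W)^+-2(X-W-z)^++\begin{cases}W^{-1}&\text{if $z$ is a lower node},\\-W^{-3}&\text{if $z$ is an upper node},\\0&\text{otherwise.}\end{cases}
$$
Denote
$$\langle z,z'\rangle=\frac{\Theta(z')-\Theta(z)}{z'-z},\qquad\xi(z,a,b)=\langle z-a,z\rangle-\langle z,z+b\rangle .$$

\begin{prop}\label{sep}
Every I-triple satisfies $\xi(z,a,b)\leq-W^{-4}$. If $(z',a',b')$ is a different triple which is a II-triple with the same ratio, then
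$$\xi(z,a,b)\leq\xi(z',a',b')-W^{-4}.$$
\end{prop}

Let $\sigma=M^{-2N-9}$, $F(z)=z+\sigma\Theta(z)$ and
$$U_0(z)=\frac{F(z)-F(0)}{F(M)-F(0)},\qquad\nu=\frac{R^3}{F(M)-F(0)},\qquad c_k=U_0(x_k).$$
All slopes of $\Theta$ are at most $2M^3$ in absolute value. Hence the increments of $U_0$ lie between $1/(2M)$ and $2/M$, we have $c_k\in[0.5,0.7]$, and $R^{-6}/3\le\nu\le2R^{-6}$.

Fix an active $s$. For $l\in L_s$ and $h\in H_s$ put
$$d_l=\frac{c_s-U_0(l)}\nu,\quad e_h=\frac{U_0(h)-c_s}\nu,\quad\alpha_l=1-\frac{\nu d_l}{c_s},\quad\beta_l=1+\frac{\nu d_l}{1-c_s}.$$
If $\ell(\cdot)$ denotes the level, then
\begin{equation}\label{close}
d_l-\ell(l),\quad e_h-\ell(h),\quad\alpha_l-1,\quad\beta_l-1\ \lesssim\ R^{-2}.
\end{equation}
Let $L^i$ consist of the nodes of $L_s$ with first index $i$, and $L^{ik}$ of those among them with label $k$. Let $H^j$ consist of the nodes of $H_s$ with first index $j$. The second proposition provides the side bets.

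\begin{prop}\label{gate}
There exist numbers $\pi_l>0$, $w_h>0$ and $y_{lh}\lesssim R^{-T}$, for $l\in L_s$ and $h\in H_s$, with the following properties. Let $\pi^i$ be the vector equal to $\pi$ on $L^i$ and to zero elsewhere, let $Y$ be the orthogonal complement of $\pi^1,\dots,\pi^m$ in $\R^{L_s}$, and put
$$y_h=(y_{lh})_{l\in L_s},\qquad Q_{lh}=\frac{e_h-y_{lh}}{d_l+e_h}.$$
Then $y_h\in Y$ for all $h$. For $i,j\in[m]$, $h\in H^j$ and $k\in K\setminus\{0\}$ we have
\begin{equation}\label{mom}
\sum_{l\in L^{ik}}\pi_l\alpha_lQ_{lh}=w_h\gamma_{sijk},\qquad\sum_{l\in L^i}\pi_l\beta_lQ_{lh}=w_h .
\end{equation}
Finally,
\begin{equation}\label{pen}
\min_{h\in H^j}u\cdot y_h\leq-\tfrac14R^{-T}\|u\|,\qquad u\in Y,\ j\in[m].
\end{equation}
All these numbers lie in $\F$. They are found by solving linear systems, in polynomial time if $\F=\Q$.
\end{prop}

Both propositions are proved in Section 3.

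\begin{proof}[Proof of Theorem \ref{main}]
Put $\delta=R^{-T-10}$ and $\Delta=\sigma M^{-2}$. Since $M\le R^{10}$, we have $\Delta\geq R^{1-T}$.

\emph{Step 1: the win probabilities.} We describe $P$ by a factor $Z$, depending only on $a/b$, such that
$$\frac{P(a,b)}{1-P(a,b)}=\frac ab\,Z .$$
For strictly increasing $U$ the entry $G_z^U(a,b)$ has the sign of $Z-Z_U(z,a,b)$, where
$$Z_U(z,a,b)=\frac ba\cdot\frac{U(z)-U(z-a)}{U(z+b)-U(z)}.$$
Write $Z_0=Z_{U_0}$. Then $Z_0=1+\sigma\xi+O(\sigma^2M^6)$. We have $\sigma W^{-4}\geq R^2\Delta$ and $\sigma^2M^6\le\Delta/M$. Therefore Proposition \ref{sep} gives
\begin{equation}\label{gap}
Z_0(z,a,b)\leq1-10\Delta,\qquad Z_0(z,a,b)\leq Z_0(z',a',b')-10\Delta
\end{equation}
for every I-triple $(z,a,b)$ and every different II-triple $(z',a',b')$ with the same ratio.

In particular, different played triples have different ratios, so we may prescribe $P$ on them independently.
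\begin{itemize}
\item At an active centre $x_s$ put $P(x_s-l,h-x_s)=1-Q_{lh}$.
\item At $x_k$ with $k=\pm(n+1)$ put $P(x_k,M-x_k)=c_k(1\pm\delta)$.
\item On all other played triples put $Z=Z_0$.
\end{itemize}
In the first case $Z/Z_0=(1+y_{lh}/d_l)/(1-y_{lh}/e_h)$, and in the second $Z/Z_0=1+O(\delta)$. Thus $|Z-Z_0|\leq\Delta$ on every played triple.

For each remaining ratio $a/b$ with $a+b\le M$, let $Z+5\Delta$ be the minimum of $1$ and of the values of $Z_0$ on the II-triples with this ratio. By \eqref{gap}, $Z<1$ for every ratio, and
\begin{equation}\label{slack}
\begin{aligned}
Z&\geq Z_0+5\Delta&&\text{on I-triples which are not played},\\
Z&\leq Z_0-5\Delta&&\text{on II-triples which are not played}.
\end{aligned}
\end{equation}
The table so obtained has entries in $\F$, and its construction does not use the unknown values $v_1,\dots,v_n$. The assertions about $M$ and the running time follow from the choice of $R$, from Proposition \ref{gate}, and from the fact that there are fewer than $M^3$ triples.

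\emph{Step 2: the polynomial.} We look for $f(\theta)=\theta+\theta(1-\theta)g(\theta)$. At $\theta=a/(a+b)$ the table requires
$$g(\theta)=g_\theta:=\frac{Z-1}{1+\theta(Z-1)},$$
which is negative and $O(\sigma M^3)$. These points $\theta$ are at least $M^{-2}$ apart. Fix a smooth $\chi\colon\R\to[0,1]$ supported in $(-1,1)$ with $\chi(0)=1$. The function
$$t\mapsto-\Delta+\sum_\theta(g_\theta+\Delta)\,\chi\bigl(2M^2(t-\theta)\bigr)$$
is negative and takes the required values. Its $C^N$ norm is $\lesssim\sigma M^{2N+3}=M^{-6}$. Approximate it in $C^N[0,1]$ by a rational polynomial, and add the Lagrange polynomial which corrects the errors at the points $\theta$. For a sufficiently good approximation we get a polynomial $g$ over $\F$ with the same three properties on $[0,1]$. This proves (a); note that $f'>1-\varepsilon>0$.

\emph{Step 3: the candidate for the value.} Define
\begin{gather*}
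U(x_k)=c_k(1+\delta v_k),\qquad U(l)=U_0(l)(1+\delta v_{k(l)})\quad(l\in L_s),\\
1-U(h)=[1-U_0(h)]\,\frac{1-U(x_s)}{1-c_s}\quad(h\in H_s),
\end{gather*}
and $U=U_0$ elsewhere. Then $U-U_0=O(\delta)$. So $U$ is strictly increasing and $|Z_U-Z_0|=O(\delta M)\leq\Delta$. By \eqref{slack},
\begin{equation}\label{signs}
G_z^U(a,b)>0\ \text{ if }a\in A_z,\ b\notin B_z,\qquad G_z^U(a,b)<0\ \text{ if }a\notin A_z,\ b\in B_z .
\end{equation}
Suppose that the restriction of $G_z^U$ to $A_z\times B_z$ has value zero. Then \eqref{signs} implies that the whole matrix has value zero and has the same optimal strategies as the restriction.

If $z$ is not an active centre, then the restriction is a single entry, and this entry is zero. Indeed, $P=U_0(l)/c_{k(l)}$ at a lower node $l$, $1-P=[1-U_0(h)]/(1-c_s)$ at $h\in H_s$, and $P=U(z)$ at the other fortunes.

\emph{Step 4: active centres.} Let $G$ be the restricted matrix at $x_s$, with rows $l\in L_s$ and columns $G_h$, $h\in H_s$. With $\phi=1-\delta c_sv_s/(1-c_s)$ we have
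$$U(h)-U(x_s)=\nu\phi e_h,\qquad U(x_s)-U(l)=\nu d_l+\delta c_s(v_s-\alpha_lv_{k(l)}).$$
Since $(1-Q_{lh})e_h-Q_{lh}d_l=y_{lh}$, we obtain the exact formula
$$G_{lh}=\nu\phi\,y_{lh}+\delta c_sQ_{lh}(\alpha_lv_{k(l)}-\beta_lv_s).$$
Using $y_h\in Y$, \eqref{mom}, \eqref{pos} and $v_0=0$ we get
\begin{equation}\label{sim}
\pi^i\cdot G_h=\delta c_sw_h\bigl[(\Gamma_s^*)_{ij}-v_s\bigr],\qquad h\in H^j .
\end{equation}
Further, $\delta\lesssim R^{-4}\nu R^{-T}$, so \eqref{pen} yields
\begin{equation}\label{strict}
\min_{h\in H^j}u\cdot G_h<0,\qquad u\in Y\setminus\{0\},\ j\in[m].
\end{equation}

By \eqref{strict} and the separation theorem, the origin lies in the convex hull of the orthogonal projections onto $Y$ of the vectors $G_h$, $h\in H^j$. Hence there is a nonnegative vector $\rho^j$ supported in $H^j$, scaled so that $\sum_h\rho^j_hw_h=1$, for which $G\rho^j$ is a linear combination of the $\pi^i$. By \eqref{sim},
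\begin{equation}\label{rho}
G\rho^j=\delta c_s\sum_{i=1}^m\bigl[(\Gamma_s^*)_{ij}-v_s\bigr]\frac{\pi^i}{|\pi^i|^2}.
\end{equation}
Let $p$ and $q$ be optimal in $\Gamma_s^*$. By \eqref{sim} the vector $\sum_ip_i\pi^i$ has a nonnegative product with every column of $G$. By \eqref{rho} we have $G\sum_jq_j\rho^j\leq0$. So $\val G=0$, and the normalizations of these two vectors are optimal. Proposition \ref{ver} now gives $V=U$, which is (b).

Conversely, write an optimal row strategy of $G$ as $\sum_ip_i\pi^i+u$ with $u\in Y$. Taking products with the $\pi^i$ shows that the $p_i$ are nonnegative and not all zero. Playing against $\rho^j$ shows that
$$\sum_ip_i[(\Gamma^*_s)_{ij}-v_s]\ge0,\qquad j\in[m].$$
So the normalization of $p$ is optimal in $\Gamma_s^*$, and equality holds for some $j$. For $h\in H^j$ the payoff of our strategy then equals $u\cdot G_h$, and \eqref{strict} forces $u=0$. This proves (c).

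For (d) use the map $\rho\mapsto(\sum_{h\in H^j}\rho_hw_h)_{j\in[m]}$. If $G\rho\le0$, then \eqref{sim} shows that the normalized image of $\rho$ is optimal in $\Gamma_s^*$. Every optimal $q$ is the image of $\sum_jq_j\rho^j$.
\end{proof}

\section{Inequalities}

We start with the inequalities for $\Theta$. Their proof is the only place where we use \eqref{span} and the primality of $M$ and of the centres.

\begin{proof}[Proof of Proposition \ref{sep}]
Let $J=[X-W,X+W]$. For $0<z<z'<M$ let $\omega$ be the proportion of the interval $[z,z']$ which lies in $J$. Then
\begin{equation}\label{sl1}
|\langle z,z'\rangle-2(1-\omega)|\leq2/W .
\end{equation}
The value $\Theta(M)$ is smaller than $2(M-X-W)$ by $M-X-2W$, which lies in $[0.34M,0.4M]$. Also $\Theta(z)\le z$ for $0<z<M$. Therefore
\begin{equation}\label{sl2}
-M\leq\langle z,M\rangle\leq1.7,\qquad\langle0,z\rangle\leq1-M^2,\qquad0<z<M .
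\end{equation}

Let $(z,a,b)$ be an I-triple and write $\xi=\xi(z,a,b)$. If $a=z$, then \eqref{sl1} and \eqref{sl2} give $\xi\leq-M$. Otherwise $a$ is a span and $z$ is a centre or an upper node. At a centre we have $\langle z-a,z\rangle\leq-W^{-2}$ and $\langle z,z+b\rangle\geq-W^{-3}$. At an upper node we have $\langle z-a,z\rangle\leq-W^{-4}$ and $\langle z,z+b\rangle\geq0$. This proves the first assertion.

Now let $(z',a',b')$ be a different II-triple with the same ratio, and write $\xi'=\xi(z',a',b')$.

First we exclude the possibility $a'=z'$. In that case $a'+b'=M$, or $a'+b'$ is a centre, or $a'$ is a centre and $b'<a'$. Since $M$ and the centres are prime, $a'$ and $b'$ are coprime. Moreover $a'+b'>M/2$, so $(a,b)=(a',b')$. If $a+b=M$, then $z=a$. If not, then $a=z'>W$ is not a span, and again $z=a$. So the triples coincide, a contradiction.

Thus $a'<z'$, and $\xi'\geq-3$ by \eqref{sl1} and \eqref{sl2}. This settles the case $a=z$. From now on $a$ is a span. In view of the first assertion we may assume that $\xi'<0$.

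Suppose that $b'$ is bold. Then $\langle z'-a',z'\rangle<1.7$, so more than one tenth of $[z'-a',z']$ lies in $J$. Hence $a'<20W$, $|z'-X|\leq21W$ and $b'\geq M/3$. It follows that
$$b=\frac{ab'}{a'}\geq\frac M{60W}>100W .$$
If $z+b=M$, then $|b-b'|\leq22W$, and so
$$|a-a'|=\frac{a'|b-b'|}{b'}\leq\frac{1320W^2}M<1 .$$
This gives $a=a'$, $b=b'$ and $z=z'$, which is excluded. Therefore $z+b<M$, and $\langle z,z+b\rangle>1.9$ by \eqref{sl1}. So $\xi<-1.9$, whereas $\xi'\geq-1.7-2/W$, and the required inequality holds.

Suppose finally that $b'$ is a span. Then $z'$ is a lower node or a centre, and $\langle z',z'+b'\rangle<0$. From $\xi'<0$ we get $\Theta(z'-a')>\Theta(z')$. As $0<z'-a'<z'$, this is possible only if $z'$ is a centre and $z'-a'$ is a lower node. So $a'$ is a span, it differs from $b'$, and it divides $ab'$. By \eqref{span}, $a=a'$ and these two spans come from the same pair. Hence $z=z'$ and $b=b'$, which is again excluded.
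\end{proof}

We turn to the system \eqref{mom}, \eqref{pen}. The difficulty is that the $y_{lh}$ must be extremely small, while the numbers $\gamma_{sijk}$ may depend strongly on $j$. So the dependence on $j$ has to come from the fair probabilities $e/(d+e)$ themselves. We obtain it by Hermite interpolation with positive weights.

\begin{proof}[Proof of Proposition \ref{gate}]
We omit the index $s$. Given $\pi$ and $e>0$, define linear functionals on $\R^{L_s}$ by
\begin{align*}
\Phi_{ik}^e(y)&=\sum_{l\in L^{ik}}\frac{\pi_l\alpha_ly_l}{d_l+e}\qquad(k\neq0),\\
\Phi_{i0}^e(y)&=\sum_{l\in L^i}\frac{\pi_l\beta_ly_l}{d_l+e}-\sum_{k\neq0}\Phi_{ik}^e(y).
\end{align*}
Let $\one$ be the vector of ones. Since $\sum_k\gamma_{ijk}=1$, the system \eqref{mom} is equivalent to
\begin{equation}\label{mom2}
\Phi_{ik}^{e_h}(e_h\one-y_h)=w_h\gamma_{ijk},\qquad h\in H^j,\ i,j\in[m],\ k\in K .
\end{equation}
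By the \emph{ideal case} we mean that $d_l$ is replaced by $\ell(l)$ and $\alpha_l,\beta_l$ by $1$. In the ideal case each $\Phi^e_{ik}$, including the one with $k=0$, involves only the coordinates in $L^{ik}$.

\emph{Step 1: the weights.} Put
$$\psi_j(e)=\sum_{t=1}^{2T}\frac{\Lambda^j}{t\Lambda^{2j}+e}.$$
We require that, for all $i,j,k$, the function $e\mapsto\Phi_{ik}^e(\one)-\gamma_{ijk}\psi_j(e)$ has zeros of order at least $T$ at $\Lambda^{2j}$ and at $2\Lambda^{2j}$. This is a square linear system for $\pi$.

Substitute $\pi_{(i,k,j',t)}=\Lambda^{j'}\omega_{ikj't}$ and $e=\Lambda^{2j}\eta$, and multiply the function by $\Lambda^j$. In the ideal case it becomes
$$\sum_{t=1}^{2T}\frac{\omega_{ikjt}-\gamma_{ijk}}{t+\eta}+\sum_{j'\neq j}\sum_{t=1}^{2T}\frac{\omega_{ikj't}}{t\Lambda^{j'-j}+\eta\Lambda^{j-j'}},$$
and its derivatives of orders $0,\dots,T-1$ must vanish at $\eta=1$ and $\eta=2$.

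Without the double sum, the system splits into copies of one $2T\times2T$ system, whose matrix depends only on $T$. This matrix is nonsingular, because the numerator of $\sum_t\omega_t/(t+\eta)$ has degree less than $2T$ and so cannot have $2T$ zeros unless all $\omega_t$ vanish. The solution is $\omega_{ikjt}=\gamma_{ijk}$.

In the double sum the coefficient of $\omega_{ikj't}$ and its derivatives of order less than $T$ are $O(\Lambda^{-|j-j'|})$, with constants depending only on $T$. So the double sum changes the matrix by $O(1/\Lambda)$ in the operator norm induced by $\|\cdot\|$. Choose $C_0$ large. By the Neumann series, the ideal system then has an inverse bounded in terms of $T$, and its solution satisfies $|\omega_{ikjt}-\gamma_{ijk}|\leq\mu/4$.

By \eqref{close} the actual system differs from the ideal one by $\lesssim R^{-2}$. So it has a unique solution, and $\mu/2\leq\omega_{ikjt}\leq2$. In particular $\pi_l>0$, $\pi_l\lesssim1$ and $1/\pi_l\lesssim1$.

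For $h\in H^j$ put $w_h=e_h\psi_j(e_h)$. Taylor's formula and \eqref{close} give
\begin{equation}\label{res}
\Phi_{ik}^{e_h}(e_h\one)-w_h\gamma_{ijk}\lesssim R^{-2T}.
\end{equation}

\emph{Step 2: an interpolation property.} Let $e,e'\in[1/2,3\Lambda^{2m}]$ and $|e-e'|\geq1$. We claim that all the numbers $\Phi_{ik}^e(y)$ and $\Phi_{ik}^{e'}(y)$ can be given arbitrary values, of modulus at most $B$ say, by a vector $y\in Y$ with $\|y\|\lesssim B$.

In each $L^{ik}$ we use only the three nodes with $j=1$ and $t=1,2,3$. We add the equations $\sum_{l\in L^{ik}}\pi_ly_l=0$, which ensure that $y\in Y$. In the ideal case the system for the unknowns $\pi_ly_l$ splits into $3\times3$ systems with columns
$$\Bigl(1,\ \frac1{\ell_t+e},\ \frac1{\ell_t+e'}\Bigr),\qquad\ell_t=t\Lambda^2,\quad t=1,2,3 .$$
Their determinant has the absolute value
$$\frac{|e-e'|\prod_{t<t'}(\ell_{t'}-\ell_t)}{\prod_t(\ell_t+e)(\ell_t+e')},$$
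so the inverse matrix has norm $\lesssim1$. By \eqref{close} the same is true for the actual system. This proves the claim.

\emph{Step 3: the side bets.} For $l\in L_s$ let $\zeta_l$ be the orthogonal projection onto $Y$ of the $l$-th unit vector. Fix $j$. By Step 2 there is $\zeta_{lj1}\in Y$ such that, for all $i$ and $k$,
$$\Phi_{ik}^{\Lambda^{2j}}(\zeta_{lj1})=0,\qquad\Phi_{ik}^{2\Lambda^{2j}}(\zeta_{lj1})=\Phi_{ik}^{2\Lambda^{2j}}(\zeta_l).$$
Put $\zeta_{lj2}=\zeta_l-\zeta_{lj1}$. For $t=1,2$ we have $\|\zeta_{ljt}\|\lesssim1$, and all $\Phi_{ik}^e(\zeta_{ljt})$ vanish at $e=t\Lambda^{2j}$.

For the upper node $h=(j,t,l,\pm)$ we define
$$y_h=\pm R^{-T}\zeta_{ljt}+y_h',$$
where $y'_h\in Y$ is chosen so that \eqref{mom2} holds. By \eqref{close} we have $\Phi_{ik}^{e_h}(\zeta_{ljt})\lesssim R^{-2}$. Together with \eqref{res} this shows that the required values of $\Phi_{ik}^{e_h}(y_h')$ are $\lesssim R^{-T-2}$. Step 2, with $e=e_h$ and with zero values prescribed at $e'=e_h+1$, provides such a vector with $\|y_h'\|\lesssim R^{-T-2}$. Thus $y_h\in Y$ and $\|y_h\|\lesssim R^{-T}$.

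It remains to check \eqref{pen}. Given $u\in Y$, choose $l$ with $|u_l|=\|u\|$ and take the sign opposite to that of $u_l$. Let $h_1,h_2\in H^j$ be the two nodes with this $l$ and this sign. Since $u\cdot\zeta_l=u_l$, we get
$$u\cdot(y_{h_1}+y_{h_2})=-R^{-T}\|u\|+u\cdot(y'_{h_1}+y'_{h_2})\leq-\tfrac12R^{-T}\|u\| .$$
So one of the two nodes gives \eqref{pen}.

The construction consists of a bounded number of rounds. In each of them we solve $\lesssim1$ linear systems over $\F$ of size $\lesssim1$. This gives the last assertion.
\end{proof}

\section{Examples and final remarks}

Fix $N\in\N$ and a rational $\varepsilon\in(0,1)$. Call a polynomial $f$ \emph{admissible} if it satisfies condition (a) of Theorem \ref{main}. For such $f$ the game is subfair, and $P(a,b)$ is strictly increasing in $a$ and strictly decreasing in $b$. Our first example should be compared with the uniqueness results of \cite{P,CH1,F}.

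\begin{ex}
Every nonempty polytope is affinely equivalent to the set of probability vectors $p$ with $p^{\mathsf T}B\geq0$, for some matrix $B$. Append a zero column to $B$. Then make the matrix square by appending further zero columns or rows with negative entries, and rescale it. The resulting matrix game has value zero, and its optimal row strategies form the given polytope. By Theorem \ref{main} with $n=1$, there is a game with an admissible $f$ in which the optimal mixed bets of player I at some fortune form a set projectively equivalent to this polytope.
\end{ex}

The next example shows that two actions suffice for arithmetic.

\begin{ex}\label{ar}
Let $m=2$, $\lambda=1/4$, and denote the actions by $i,j\in\{-1,1\}$. A state with the constant matrix $r+\sum_k\gamma_ku_k$, where $|r|+\sum_k|\gamma_k|\leq3/4$, has the value $r+\sum_k\gamma_kv_k$. We call it a \emph{linear state}.

A \emph{product state} has the matrix $(ij+iu_k-ju_{k'})/4$. If the players' actions have means $p$ and $q$, then the payoff at $u=v$ is
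$$\tfrac14\bigl[(p-v_{k'})(q+v_k)+v_kv_{k'}\bigr].$$
Since $|v_k|,|v_{k'}|\le1$, the value of this state is $v_kv_{k'}/4$.
\end{ex}

\begin{cor}\label{alg}
For every real algebraic number $\tau$ there are an admissible $f$ with rational coefficients, a total fortune $M$ and a fortune $x$ such that $V(x)=A+B\tau$ with $A,B\in\Q$ and $B\neq0$. If $\tau$ is irrational, then in this game neither player has an optimal stationary strategy with rational probabilities. In particular, neither bold nor timid play is optimal for either player.
\end{cor}
\begin{proof}
Let $\Psi$ be the minimal polynomial of $\tau$ and let $n$ be its degree. For a small rational $\eta>0$ choose $\tau_0\in\Q$ with $|\tau-\tau_0|\leq\eta^2$, and put $w=(\tau-\tau_0)/\eta$. Expand the equation $\Psi(\tau_0+\eta w)=0$ and divide it by $\eta\Psi'(\tau_0)$. Since $\Psi'(\tau)\neq0$, we obtain
$$w=b_0+\sum_{k=2}^nb_kw^k$$
with rational coefficients $b_k=O(\eta)$.

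Let state $1$ be the linear state $b_0+\sum_{k\ge2}4^{k-1}b_ku_k$, which is allowed for small $\eta$. For $2\leq k\leq n$ let state $k$ be the product state of the states $1$ and $k-1$. Then $v_k=4^{1-k}w^k$ solves the equations for the value vector, and Theorem \ref{main} gives the first assertion.

Suppose that one player has an optimal stationary strategy with rational probabilities. The other player then faces a finite Markov decision problem and has a pure stationary best reply. So $V(x)$ is an absorption probability of a finite Markov chain with rational transitions, and hence it is rational.
\end{proof}

Taking for $\tau$ the real root of $t^5-t-1$, we see that the winning probability need not be expressible by radicals in the coefficients of $f$.

In the problem PosSLP of E. Allender et al. \cite{A}, one is given a program which starts from $1$ and performs a sequence of additions, subtractions and multiplications of earlier results. The question is whether the final result is positive. It is shown in \cite{A} that the sum-of-square-roots problem can be solved in polynomial time with an oracle for PosSLP.

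\begin{cor}\label{hard}
Given $M$, a rational table $(P(a,b))_{a+b\le M}$, a fortune $x$ and $c\in\Q$, it is PosSLP-hard to decide whether $V(x)>c$. This remains true for tables which come from admissible polynomials.
\end{cor}
\begin{proof}
We represent each integer computed by the program as a quotient $y/z$ of the values of two states, with $z>0$. For the integer $1$ take $y=z=1/2$. The product of $y/z$ and $y'/z'$ is represented by $yy'/4$ and $zz'/4$. Their sum or difference is represented by $(yz'\pm y'z)/16$ and $zz'/16$. By Example \ref{ar} each operation needs a bounded number of new states, with $m=2$ and $\lambda=1/4$.

Apply Theorem \ref{main}, and let $s$ be the state of the last numerator. The table is computed in polynomial time, and the result of the program is positive if and only if $V(x_s)>c_s$.
\end{proof}

Corollary \ref{hard} concerns exact comparison only. In a subfair game the fortune of player II is a submartingale which moves by at least one chip in each round. Hence its square grows in expectation by at least $1$ per round, and the expected duration is at most $M^2$ under all strategies. By Markov's inequality the game survives $2kM^2$ rounds with probability at most $2^{-k}$. So backward induction over that many rounds approximates $V$ to within $2^{-k}$.

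Let us finally point out the limits of Theorem \ref{main}. The polynomial $f$ depends on the simulated game and is tailored to one total fortune $M$, and we have not estimated its degree. The exponent in the bound for $M$ grows with $m$, because the actions of player II are placed at $m$ different orders of magnitude. We do not know whether $M$ can be made polynomial in $m$ as well.

\end{document}
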